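# SHORT PROOFS OF STRUCTURAL REPLACEMENT CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## LOCAL COMPRESSION AND THE TV HIERARCHY VIA ONE CONDITIONAL COUPLING INEQUALITY

## ABSTRACT

An average of product posteriors need not be a product. A recent finite-sample certificate establishes, when its endpoints satisfy $U<L$, that a mixture of products is closer to such an average than every single product in normalized Hamming Wasserstein distance. We give short proofs of the certificate and of its two structural theorems, with the original hypotheses and constants. Both structural theorems come from the conditional coupling inequality. Conditioning on a codebook label reduces the local compression bound to a triangle inequality and a one-line entropy estimate. Conditioning on a prefix shows that all levels of the total variation (TV) hierarchy minimize the same Hamming cost over nested sets of couplings, so monotonicity is a set inclusion. The statistical step then needs concentration for only three fixed functions of the observation.

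Keywords: structural replacement certification; coupling inequality; causal transport; local compression; mixtures of products

## 1 INTRODUCTION

World models such as DreamerV2 use priors that factorize over categorical blocks (Hafner et al., 2021), although averaging posteriors over observations can make the blocks dependent. Anonymous (2026), cited below as SRC, certifies from finitely many observations that a given mixture improves on every factorized prior. Its joint reliability theorem (Theorem 4 there) is built on a local compression bound (Theorem 1) and a coupling hierarchy (Theorem 2). We prove all three without assuming any result of SRC. The simplifications are:

**One coupling for the lower bound.** We condition a single full-space coupling on each group's label. Compressed mixtures, groupwise transport problems, and exponential moments are not needed.

**One objective for the hierarchy.** We identify level $s$ with the minimum expected Hamming distance over a set $\mathcal K_s$ of couplings, where $\mathcal K_s\subseteq\mathcal K_{s+1}$. No plan has to be converted from one level to the next, and convexity of the prefix cost is never used.

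**Fixed functions for scoring.** We evaluate the empirical codebook objective at its population minimizer. This replaces the bias and bounded-differences analysis of the empirical minimum.

## 2 Related Work

### 2.1 The Certificate and Its Existing Proof

SRC contains the only earlier proofs of these statements that we know. Its hierarchy proof builds a comparison family of lifted transports and the prefix calculus (Appendices F.1 and F.4). It then constructs a next-level plan, checks its marginals, derives its tail mixtures, and compares costs by convexity (F.2). Its lower bound passes through a local mixture lemma and a maximal inequality, with two convex comparisons for two-center codebooks (E.2–E.4, A.2).

We keep several short arguments of SRC and write them out: the upper half of Theorem 1, the attachment of labels to a coupling, the deductions for stopping trees, and the fixed transport potential. Our two tail couplings are also the ones used there.

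### 2.2 Restricted Couplings and Causal Transport

Transport between mixture components is studied by Delon and Desolneux (2020), and sequential maximal coupling goes back to Marton (1986). The sets $\mathcal K_s$ adapt the idea of causal transport (Lassalle, 2018). The closest precedent is Backhoff et al. (2017), who describe causal plans by one-step conditional laws (Proposition 2.4) and treat separable costs with a product marginal (Theorem 2.9). Our contribution is a choice of constraints that is nested and reproduces the costs of SRC exactly. Feng et al. (2026) couple mixtures of products recursively for a different purpose, computing their total variation distance.

### 2.3 Information and Concentration Tools

The entropy half of Lemma 1 is a standard argument from parallel repetition (Raz, 1998; Holenstein, 2009, Lemma 5 and Corollary 6). Its binomial half uses the comparison of Hoeffding (1956), proved by pairwise averaging as in SRC. Austin (2018) relates information quantities to mixtures of products. Bounding an empirical minimum at a population optimizer is customary in stochastic programming (Guigues et al., 2017).

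## 3 Problem Definition and Basic Tools

### 3.1 Reference, Candidate, and Replacement Criterion

The state space is a product of $G$ finite sets, with metric $d_G(x,y)=G^{-1}\sum_g\mathbf 1\{x_g\ne y_g\}$. The distance $W$ between two laws is the minimum of $\mathbb E d_G(X,Y)$ over their couplings. A random observation $O$ with an arbitrary law determines a product posterior $Q_O=\bigotimes_g q_{Og}$. Set

$$R=\mathbb E Q_O,\qquad \Delta(R)=\inf_{Q\text{ product}}W(R,Q),\qquad P=\sum_h\pi_hV_h,\quad V_h=\bigotimes_g v_{hg}.$$

The candidate $P$ has finitely many components. If $L\le\Delta(R)$ and $W(R,P)\le U$, then $U<L$ shows that $P$ is closer to $R$ than every product.

### 3.2 Two Facts about Conditioning

Write $\mathcal L(A\mid S)$ for a conditional law and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Conditional statements concern only values of positive probability, and logarithms are natural.

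**Coupling inequality.** For finite-valued $A,A',S$,

$$\Pr(A\ne A')\ge\mathbb E\,\mathrm{TV}\big(\mathcal L(A\mid S),\mathcal L(A'\mid S)\big).\tag{1}$$

Indeed, variables with laws $p,q$ agree with probability at most $\sum_k\min\{p(k),q(k)\}=1-\mathrm{TV}(p,q)$. Apply this given $S$. Equality holds when each conditional coupling is *maximal*, meaning that it puts mass $\min\{p(k),q(k)\}$ on every $(k,k)$. Such a coupling always exists, since the remaining mass can be paired arbitrarily.

**Coarsening.** If $S'$ is a function of $S$ and $\mathcal L(A\mid S)$ depends only on $S'$, then $\mathcal L(A\mid S')=\mathcal L(A\mid S)$. This is the tower property.

### 3.3 Cited Results

Besides elementary properties of entropy, we use four published results.

**Pinsker's inequality** (Cover and Thomas, 2006). We have $2\,\mathrm{TV}(p,q)^2\le\mathrm{KL}(p\|q)$.

**Kantorovich–Rubinstein duality** (Peyré and Cuturi, 2019, §6.1). For laws $F,P$ on the state space, $W(F,P)$ is the maximum of $\mathbb E_F\psi-\mathbb E_P\psi$ over 1-Lipschitz $\psi$.

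**Hoeffding's inequality** (Hoeffding, 1963). Take $n$ i.i.d. variables in an interval of length $a$. In each fixed direction, their average deviates from their mean by more than $a\,r(\delta)$ with probability at most $\delta/2$, where

$$r(\delta)=\sqrt{\log(2/\delta)/(2n)}.$$

**Empirical Bernstein inequality** (Maurer and Pontil, 2009, Theorem 4). In the same setting, let $n\ge2$ and let $\widehat v$ be the unbiased sample variance. With probability at least $1-\delta$, the mean exceeds the average by at most

$$\mathrm{EB}(a,\delta)=\sqrt{\frac{2\widehat v\log(2/\delta)}{n}}+\frac{7a\log(2/\delta)}{3(n-1)}.$$

## 4 Local Compression through a Single Coupling

### 4.1 Local Codebooks

Fix nonempty coordinate groups $B$ of sizes $b_B$, with weights $w_B\ge0$ such that $s_g=\sum_{B\ni g}w_B\le1$ for every $g$. The cover is *exact* if all $s_g=1$. Put $\alpha_B=w_Bb_B/G$.

Group $B$ has product centers $\bigotimes_{g\in B}U_{Bzg}$, indexed by $z\in\{1,\dots,C_B\}$, and a labeling rule $A_B(o)$. Let $c_{Bg}(o)=U_{B,A_B(o),g}$. For an array $u=(u_{Bg})$ of probability vectors, define

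$$\varepsilon(o)=\frac1G\sum_Bw_B\sum_{g\in B}\mathrm{TV}(q_{og},c_{Bg}(o)),\qquad f_u(o)=\frac1G\sum_Bw_B\sum_{g\in B}\mathrm{TV}(c_{Bg}(o),u_{Bg}).$$

The distortion and codebook cost of SRC are $e=\mathbb E\varepsilon(O)$ and $D=\min_u\mathbb Ef_u(O)$. Its structural remainders are

$$\tau=\sum_B\alpha_B\sqrt{\frac{\log C_B}{2b_B}},\qquad \tau_2=\sum_{B:\,C_B=2}\alpha_B\rho_{b_B},\qquad \rho_b=\max_{p\in[0,1]}\frac{\mathbb E|\mathrm{Bin}(b,p)-bp|}{b}.$$

Throughout, $\tau_*$ may be taken to be $\tau$, or $\tau_2$ if all $C_B\le2$. Finally, let

$$m_g=\min_p\mathbb E\,\mathrm{TV}(q_{Og},p),\qquad r_{\rm miss}=\frac1G\sum_g(1-s_g)m_g,$$

where $p$ ranges over probability vectors. For an exact cover, $r_{\rm miss}=0$.

### 4.2 Approximation Guarantee

Both remainders bound the same quantity: how far a label with few values can move the marginals of independent variables.

**Lemma 1 (Marginal shift).** Let $Y_1,\dots,Y_b$ be independent and finite-valued. Let $Z$ be any random variable on the same space with at most $k$ values. Then

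$$\Lambda:=\frac1b\sum_g\mathbb E\,\mathrm{TV}\big(\mathcal L(Y_g\mid Z),\mathcal L(Y_g)\big)\le\min\left\{\sqrt{\frac{\log k}{2b}},\ \frac{k\rho_b}{2}\right\}.$$

**Theorem 1 (Local compression).** We have

$$D-e-\tau_*\le\Delta(R)\le D+e+r_{\rm miss}.\tag{2}$$

Hence $\ell=[D-e-\tau_*]_+$ satisfies $0\le\Delta(R)-\ell\le2e+\tau_*+r_{\rm miss}$.

Appendix A proves both statements. Theorem 1 covers Theorem 1 and Corollary 1 of SRC, including their partial-cover versions.

## 5 The TV Hierarchy as a Chain of Feasible Sets

### 5.1 Lifted Plans and Their Costs

Fix a finite mixture $F=\sum_ia_iQ_i$ with $Q_i=\bigotimes_gq_{ig}$, and any order of the coordinates. A *labeled coupling* is a law of $(I,X,H,Y)$ with

$$\Pr(I=i,X=x)=a_iQ_i(x),\qquad\Pr(H=h,Y=y)=\pi_hV_h(y).$$

For $0\le s\le G$, write $J_s=(I,X_{\le s},H,Y_{\le s})$. A *level-$s$ plan* $\Xi$ is a law of $J_s$ with marginals $a_iQ_i^{\le s}(x_{\le s})$ and $\pi_hV_h^{\le s}(y_{\le s})$. Superscripts denote coordinate marginals.

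For a value $t=(h,y_{\le s})$ of mass $\omega_t>0$, the plan induces the tail mixture

$$F_t^\Xi=\mathbb E_\Xi\big[Q_I^{>s}\mid(H,Y_{\le s})=t\big].$$

SRC assigns a prefix cost and a componentwise cost to each plan:

$$G\,\mathcal C_s(\Xi)=\sum_{g\le s}\Xi(X_g\ne Y_g)+\sum_{g>s}\sum_t\omega_t\,\mathbb E_{F_t^\Xi}\mathrm{TV}\big((F_t^\Xi)_g(\cdot\mid X_{s+1:g-1}),v_{hg}\big),\tag{3}$$

$$G\,\mathcal C'_s(\Xi)=\sum_{g\le s}\Xi(X_g\ne Y_g)+\sum_{g>s}\mathbb E_\Xi\mathrm{TV}(q_{Ig},v_{Hg}).\tag{4}$$

Let $\mathcal H_s=\min_\Xi\mathcal C_s(\Xi)$ and $\mathcal T_s=\min_\Xi\mathcal C'_s(\Xi)$. SRC writes $\mathcal T_{A_s}$ for $\mathcal T_s$. In particular, $\mathcal T_0$ is direct component transport.

### 5.2 Nested Constraints with a Common Objective

Let $\mathcal K_s$ be the set of labeled couplings such that, for every $g>s$,

$$\mathcal L(X_g\mid J_{g-1})=q_{Ig},\tag{5a}$$

$$\mathcal L(Y_g\mid H,Y_{<g},X_{s+1:g-1})=v_{Hg}.\tag{5b}$$

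These are linear equations once denominators are cleared, so $\mathcal K_s$ is a compact polytope.

Passing from $s$ to $s+1$ drops the conditions for $g=s+1$ and removes $X_{s+1}$ from the conditioning in (5b). Coarsening therefore gives

$$\mathcal K_0\subseteq\mathcal K_1\subseteq\dots\subseteq\mathcal K_G=\{\text{all labeled couplings}\}.\tag{6}$$

**Lemma 2 (Cheapest extension).** For every level-$s$ plan $\Xi$, the minimum of $\mathbb Ed_G(X,Y)$ over members of $\mathcal K_s$ with $J_s\sim\Xi$ equals $\mathcal C_s(\Xi)$. Consequently,

$$\boxed{\mathcal H_s=\min_{\mathcal K_s}\mathbb Ed_G(X,Y).}\tag{7}$$

**Theorem 2 (TV hierarchy).** We have

$$W(F,P)=\mathcal H_G\le\mathcal H_{G-1}\le\dots\le\mathcal H_0\le\mathcal T_0,\qquad\mathcal H_s\le\mathcal T_s\quad(0\le s\le G).$$

This is Theorem 2 of SRC. Appendices B.1 and B.2 contain the proofs.

### 5.3 Stopping Trees

Place each $V_h$ at the root of a finite tree whose nodes $\nu$ carry product laws $T_\nu$. Each internal node is a mixture $T_\nu=\sum_{\nu'}\beta_{\nu'|\nu}T_{\nu'}$ of its children.

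Send mass $\pi_h$ into root $h$. A node that receives mass $\lambda_\nu$ keeps some $\sigma_\nu\in[0,\lambda_\nu]$ and passes $\beta_{\nu'|\nu}(\lambda_\nu-\sigma_\nu)$ to each child $\nu'$. Leaves keep everything. Let $\mathcal H_s^{\mathscr T}$ and $\mathcal T_{\mathscr T}$ be the minima over $\sigma$ of $\mathcal H_s$ and $\mathcal T_0$, computed with $(\sigma_\nu,T_\nu)$ in place of $(\pi_h,V_h)$.

**Corollary 1 (Tree hierarchy).** We have

$$W(F,P)=\mathcal H_G^{\mathscr T}\le\dots\le\mathcal H_0^{\mathscr T}\le\mathcal T_{\mathscr T}\le\mathcal T_0,\qquad\mathcal H_s^{\mathscr T}\le\mathcal H_s\le W(F,P)+\frac{G-s}{G}.$$

Extending the trees while keeping the existing splits increases neither $\mathcal H_s^{\mathscr T}$ nor $\mathcal T_{\mathscr T}$.

This recovers Proposition 2 and Equation (41) of SRC; see Appendix B.3.

## 6 Independent Scoring and the Certificate

Fix the posterior map, candidate, codebooks, and budgets $\delta_H,\delta_e,\delta_r,\delta_T\in(0,1)$. If they were chosen from independent fitting data, condition on those data. Draw $n\ge2$ independent copies $O_i$ of $O$, and set

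$$\widehat R_n=\frac1n\sum_iQ_{O_i},\qquad\widehat e=\frac1n\sum_i\varepsilon(O_i),\qquad\widehat D=\min_u\frac1n\sum_if_u(O_i).$$

The range constants are

$$s_{\rm cov}=\sum_B\alpha_B,\qquad B_0=\frac1G\sum_Bw_B\max_{z,z'}\sum_{g\in B}\mathrm{TV}(U_{Bzg},U_{Bz'g}).$$

Put $q_n=B_0\,r(\delta_r)$ and $r_e=\min\{s_{\rm cov}\,r(\delta_H),\mathrm{EB}(s_{\rm cov},\delta_e)\}$, where EB uses the sample $\varepsilon(O_i)$.

Let $C_n$ be any statistic with $C_n\ge W(\widehat R_n,P)$. By Theorem 2 and Corollary 1 with $F=\widehat R_n$, every plan cost in Section 5 qualifies. So does any minimum of such costs, even when plans, orders, levels, and trees are chosen from the sample.

As in SRC, separately calibrated upper endpoints may be included. Let $U_{\rm opt}$ be their minimum, with $\Pr\{U_{\rm opt}<W(R,P)\}\le\delta_{\rm opt}$. If there are none, take $U_{\rm opt}=1$ and $\delta_{\rm opt}=0$. Define

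$$L=[\widehat D-\widehat e-r_e-\tau_*-q_n]_+,\qquad U=\min\{1,\ C_n+r(\delta_T),\ U_{\rm opt}\}.$$

**Theorem 3 (Joint reliability).** If $\delta_H+\delta_e+\delta_r+\delta_T+\delta_{\rm opt}\le\delta$, then

$$\boxed{\Pr\{L\le\Delta(R)\text{ and }W(R,P)\le U\}\ge1-\delta.}$$

The same event works for all choices of $C_n$.

This is Theorem 4 of SRC. Appendix C proves it.

## 7 Discussion

The proofs yield two further facts. First, (7) shows that the prefix construction is optimal within $\mathcal K_s$, so $\mathcal H_s-W(F,P)$ is exactly the price of the constraints (5). Second, suppose the centers are the conditional means $U_{Bzg}=\mathbb E[q_{Og}\mid A_B(O)=z]$. The first step of the chain (A1) below then has length zero, and the lower bound improves to $\Delta(R)\ge D-\tau_*$. This is a population statement, and fitted centers need not satisfy its hypothesis.

We do not revisit the construction of particular optional endpoints, the detection and capacity results, or the experiments of SRC. The endpoints are unchanged, as is the cost of computing them.

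## 8 Conclusion

The conditional coupling inequality accounts for both sides of the certificate. Applied with a codebook label, it bounds the error of every product from below. Applied with a prefix, it identifies the hierarchy with one linear objective on nested polytopes. Scalar concentration transfers both bounds to finite samples.

## AI Use Statement

This manuscript, including its proofs, was written by an AI system.

## A Proofs for Local Codebooks

### A.1 Proof of Lemma 1

**Entropy bound.** Write Ent for Shannon entropy. The Jensen and Pinsker inequalities, followed by independence and subadditivity of conditional entropy, give

$$2b\Lambda^2\le\sum_g\big[\mathrm{Ent}(Y_g)-\mathrm{Ent}(Y_g\mid Z)\big]\le\mathrm{Ent}(Y)-\mathrm{Ent}(Y\mid Z)\le\mathrm{Ent}(Z)\le\log k.$$

**Binomial bound (needed only for $\tau_2$).** Let $E_{zg}$ be the set of values where $\mathcal L(Y_g\mid Z=z)$ exceeds $\mathcal L(Y_g)$, and let $N_z=\sum_g\mathbf 1\{Y_g\in E_{zg}\}$. Then

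$$b\Lambda=\sum_z\mathbb E\big[(N_z-\mathbb EN_z)\mathbf 1\{Z=z\}\big]\le\sum_z\mathbb E[N_z-\mathbb EN_z]_+=\frac12\sum_z\mathbb E|N_z-\mathbb EN_z|.$$

It remains to show that a sum $N$ of $b$ independent Bernoulli variables with total mean $m$ satisfies $\mathbb E\varphi(N)\le b\rho_b$, where $\varphi(x)=|x-m|$.

Among parameter vectors $p\in[0,1]^b$ with sum $m$ that maximize $\mathbb E\varphi(N)$, choose by compactness one with least $\sum_gp_g^2$. If only $p_g,p_j$ vary, with their sum fixed, then $\mathbb E\varphi(N)$ is affine in $p_gp_j$ with slope

$$\mathbb E[\varphi(N'+2)-2\varphi(N'+1)+\varphi(N')]\ge0,$$

where $N'$ is the sum of the other variables. Averaging two unequal parameters would thus give a maximizer with a smaller sum of squares. So the chosen parameters are equal, and the maximum is attained by a binomial. It is therefore at most $b\rho_b$. ∎

### A.2 Proof of Theorem 1

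**Lower bound.** Fix a product $Q=\bigotimes_gp_g$. Draw $O$, then $X\sim Q_O$, then $Y$ given $X$ according to an optimal coupling of $R$ and $Q$. For $g\in B$, put $Z=A_B(O)$ and apply the triangle inequality along

$$c_{Bg}(O)\ \longrightarrow\ \mathcal L(X_g\mid Z)\ \longrightarrow\ \mathcal L(Y_g\mid Z)\ \longrightarrow\ p_g.\tag{A1}$$

Since $\mathcal L(X_g\mid Z)=\mathbb E[q_{Og}\mid Z]$ and $c_{Bg}(O)$ is a function of $Z$, Jensen's inequality bounds the first step. Inequality (1) bounds the second. Thus

$$\mathbb E\,\mathrm{TV}(c_{Bg}(O),p_g)\le\mathbb E\,\mathrm{TV}(c_{Bg}(O),q_{Og})+\Pr(X_g\ne Y_g)+\mathbb E\,\mathrm{TV}(\mathcal L(Y_g\mid Z),p_g).$$

Multiply by $w_B/G$ and sum over $B$ and $g\in B$. The left side is at least $D$. On the right, the first terms sum to $e$. The second terms sum to at most $W(R,Q)$, because $s_g\le1$. The third terms sum to at most $\tau_*$, by Lemma 1 applied to each $(Y_g)_{g\in B}$. Hence $D\le e+W(R,Q)+\tau_*$ for every product $Q$.

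**Upper bound.** Choose $p_g$ attaining $m_g$. Given $O$, couple $q_{Og}$ and $p_g$ maximally, independently over $g$. This couples $R$ with $\bigotimes_gp_g$ at cost $G^{-1}\sum_gm_g$. For $u$ attaining $D$,

$$\Delta(R)\le\frac1G\sum_gm_g\le r_{\rm miss}+\frac1G\sum_Bw_B\sum_{g\in B}\mathbb E\,\mathrm{TV}(q_{Og},u_{Bg})\le r_{\rm miss}+e+D.$$

The last step is the triangle inequality through $c_{Bg}(O)$. This proves (2). The claim about $\ell$ follows from $\Delta(R)\ge0$ and $\ell\ge D-e-\tau_*$. ∎

## B Proofs for TV Couplings

### B.1 Proof of Lemma 2

Any law with $J_s\sim\Xi$ that satisfies (5) belongs to $\mathcal K_s$. Its marginals are correct because coarsening gives $\mathcal L(X_g\mid I,X_{<g})=q_{Ig}$ and $\mathcal L(Y_g\mid H,Y_{<g})=v_{Hg}$ for $g>s$. For these $g$, put

$$S_g=(H,Y_{\le s},X_{s+1:g-1}).$$

**Every extension costs at least $\mathcal C_s(\Xi)$.** Take a member of $\mathcal K_s$ with $J_s\sim\Xi$. Coarsening (5a) gives $\mathcal L(X_g\mid J_s,X_{s+1:g-1})=q_{Ig}$. So $X_{>s}$ has law $Q_I^{>s}$ given $J_s$, and hence law $F_t^\Xi$ given $(H,Y_{\le s})=t$. Coarsening (5b) gives $\mathcal L(Y_g\mid S_g)=v_{Hg}$. Definition (3) therefore reads

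$$G\,\mathcal C_s(\Xi)=\sum_{g\le s}\Pr(X_g\ne Y_g)+\sum_{g>s}\mathbb E\,\mathrm{TV}\big(\mathcal L(X_g\mid S_g),\mathcal L(Y_g\mid S_g)\big).\tag{B1}$$

By (1), this is at most $G\,\mathbb Ed_G(X,Y)$.

**One extension attains it.** Draw $J_s\sim\Xi$ and, given $J_s$, draw $X_{>s}\sim Q_I^{>s}$. Take fresh independent uniform variables $\xi_{s+1},\dots,\xi_G$. Generate $Y_g$ as a function of $(S_g,X_g,\xi_g)$ so that, given $S_g$, the pair $(X_g,Y_g)$ is a maximal coupling of $\mathcal L(X_g\mid S_g)$ and $v_{Hg}$. Since $\xi_{s+1:g-1}$ is independent of $(J_s,X,\xi_g)$,

$$\mathcal L(X_g\mid J_s,X_{s+1:g-1},\xi_{s+1:g-1})=q_{Ig},\qquad\mathcal L(Y_g\mid S_g,\xi_{s+1:g-1})=v_{Hg}.$$

Each conditioning list determines $Y_{s+1:g-1}$, so coarsening yields (5a) and (5b). Thus (B1) applies, and maximality makes every use of (1) an equality.

Minimizing over $\Xi$ gives (7). The minima are attained because $\mathcal K_s$ is compact. ∎

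### B.2 Proof of Theorem 2

Equations (6) and (7) give $\mathcal H_G\le\dots\le\mathcal H_0$.

Every coupling of $F$ and $P$ extends to a labeled coupling: given $(X,Y)$, draw the labels independently with probabilities $a_iQ_i(X)/F(X)$ and $\pi_hV_h(Y)/P(Y)$. Hence $\mathcal H_G=W(F,P)$.

Finally, given $J_s\sim\Xi$, draw the pairs $(X_g,Y_g)$ for $g>s$ independently from maximal couplings of $q_{Ig}$ and $v_{Hg}$. This law satisfies (5) and has cost $\mathcal C'_s(\Xi)$. So (7) gives $\mathcal H_s\le\mathcal T_s$. ∎

### B.3 Proof of Corollary 1

At each node, $\lambda_\nu T_\nu=\sigma_\nu T_\nu+\sum_{\nu'}\lambda_{\nu'}T_{\nu'}$, where the sum is over its children. Summing over all nodes and canceling gives $P=\sum_\nu\sigma_\nu T_\nu$. Apply Theorem 2 to each such representation and minimize over $\sigma$.

Keeping all mass at the roots gives $\mathcal T_{\mathscr T}\le\mathcal T_0$ and $\mathcal H_s^{\mathscr T}\le\mathcal H_s$. Extending the trees leaves every old $\sigma$ available. For the last bound, take $\Xi$ to be the law of $J_s$ under an optimal labeled coupling. The first sum in (3) is then at most $G\,W(F,P)$, and the second is at most $G-s$. ∎

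## C Proof of Joint Reliability

Choose $u^*$ attaining $D$ and a 1-Lipschitz $\psi$ attaining $W(R,P)$. Put $\zeta(o)=\mathbb E_{Q_o}\psi-\mathbb E_P\psi$. The following three functions do not depend on the scoring sample.

| Function | Range length at most | Mean | Sample average |
|---|---|---|---|
| $f_{u^*}$ | $B_0$ | $D$ | at least $\widehat D$ |
| $\varepsilon$ | $s_{\rm cov}$ | $e$ | $\widehat e$ |
| $\zeta$ | $1$ | $W(R,P)$ | at most $W(\widehat R_n,P)$ |

The range bounds follow from the triangle inequality, $\mathrm{TV}\le1$, and $d_G\le1$, respectively. Apply Hoeffding's inequality to each function, and also the empirical Bernstein inequality to $\varepsilon$. Outside an event of probability at most $(\delta_r+\delta_H+\delta_T)/2+\delta_e$,

$$\widehat D-q_n\le D,\qquad e\le\widehat e+r_e,\qquad W(R,P)\le W(\widehat R_n,P)+r(\delta_T).$$

The first two inequalities and Theorem 1 give $L\le[D-e-\tau_*]_+\le\Delta(R)$. The third gives $W(R,P)\le C_n+r(\delta_T)$ for every admissible $C_n$ at once. Moreover, $W(R,P)\le1$ always, and $W(R,P)\le U_{\rm opt}$ except with probability $\delta_{\rm opt}$. The total failure probability is at most $\delta$. ∎
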